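# Extrinsic Means of Reflection Shapes That Preserve Dimension: A Sharp Lower Bound and a Computable Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

An embedding of the reflection shape space *preserves dimension* if every extrinsic mean has exactly the largest dimension present in the data. The Schoenberg embedding does not: planar configurations can have a non-planar mean. For $k$ landmarks in $\mathbb{R}^m$, with $m\ge 2$ and $k\ge m+2$, we consider equivariant embeddings that are bi-Lipschitz for the Procrustes distance or for the Schoenberg distance. We prove that the least number of Euclidean coordinates with which such an embedding can preserve dimension is exactly $mk(k-1)/2-1$, about $m$ times the number used by the Schoenberg embedding. Without the bi-Lipschitz requirement, $m$ extra coordinates suffice: appending the singular values with weight $c$ preserves dimension if and only if $c\ge\sqrt2$. For $c=\sqrt2$ we compute the mean from one eigenvalue decomposition of the averaged Gram matrix and one monotone scalar equation. When the leading eigenvalues are simple, this mean obeys a central limit theorem, including at degenerate shapes.

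## 1 Introduction

A mean shape is meant to resemble the objects that it summarizes. One of the plainest features of an object is its dimension. We expect the mean of flat leaves to be flat, and the mean of a population that contains solid objects to be solid. Dimension also matters for inference, because it determines the tangent space in which a central limit theorem is stated.

The usual extrinsic mean of reflection shapes is obtained by averaging Gram matrices and projecting back to the shape space [3, 9]. Huckemann [11] pointed out two weaknesses of this Schoenberg mean: it may increase dimension, and it is insensitive to changes in nearly degenerate shapes. Ding and Qi [8] characterized the projection of an arbitrary symmetric matrix by a thresholding formula and derived a central limit theorem. In discussing an experiment with flat pyramids, they suggested that the threshold allows their mean to have a lower dimension. We shall see that the threshold never removes a positive eigenvalue among the first $m$ of an averaged Gram matrix. The first weakness therefore remains, and we ask how much the embedding must change to remove it.

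The second weakness has a known remedy. The square root of the Gram matrix is bi-Lipschitz for the Procrustes distance [1, 2], with the best possible distortion on size-and-shapes [5]. Its mean, however, increases dimension just as the Schoenberg mean does. Means that preserve rank were constructed in [6, 14] for matrices of one fixed rank, under restrictions on their ranges. They do not apply to data of mixed rank. Even Procrustes-type means can increase dimension (see [13] and Example 1). We know of no earlier mean on the whole reflection shape space that has the dimension of the data for every distribution, nor of a lower bound for such means.

Our main result is that the two weaknesses can be removed together, at a price that we determine exactly. For $m\ge2$ and $k\ge m+2$, an equivariant bi-Lipschitz embedding that preserves dimension needs $mk(k-1)/2-1$ coordinates, and this number is attained. The lower bound assumes neither differentiability nor any particular form of the embedding.

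In the second part of the paper, we give up the bi-Lipschitz property and recover a formula and a limit theorem of the kind proved in [8]. For eight landmarks in $\mathbb{R}^3$, the setting of the experiment in [8], the Schoenberg embedding uses 27 coordinates. Our computable embedding uses 30, while an equivariant bi-Lipschitz embedding that preserves dimension needs 83.

Section 2 contains the definitions and explains why the standard means fail. The lower bound is proved in Section 3 and attained in Section 4. Section 5 gives the computable mean, and Section 6 its asymptotic distribution.

**Notation.** Throughout, $2\le m<k$, $N:=k-1$ and $p:=k(k-1)/2$. We write $\mathcal{S}^N$ for the $p$-dimensional space of real symmetric $N\times N$ matrices with the trace inner product, and $\mathcal{O}^N$ for the orthogonal group.

- The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.
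- The eigenvalues of $G\in\mathcal{S}^N$ are $\lambda_1(G)\ge\dots\ge\lambda_N(G)$. The positive part of a number or a symmetric matrix is $(\cdot)_+$.
- A *leading $j$-space* of $G$ is a subspace spanned by orthonormal eigenvectors for $\lambda_1(G),\dots,\lambda_j(G)$.
- The relative interior of a convex set $K$ is $\operatorname{ri}K$.

## 2 The reflection shape space and its embeddings

After centering and scaling, a configuration becomes a preshape $X\in\mathbb{R}^{m\times N}$ with $\|X\|=1$. Its reflection shape is determined by $G=X^TX$, and the dimension of the configuration is the rank of $G$. We therefore identify the reflection shape space with $\mathcal{M}:=\mathcal{M}_m$, where
$$\mathcal{M}_j:=\{G\in\mathcal{S}^N \mid G\succeq0,\ \operatorname{tr}G=1,\ \operatorname{rank}G\le j\}.$$

We use the two distances
$$\rho_\alpha(G,G'):=\|G^\alpha-G'^\alpha\|,\qquad \alpha\in\{1/2,1\}.$$
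The distance $\rho_1$ is the Schoenberg distance of [8]. The partial Procrustes (Ziezold) distance $d=\min_{R\in\mathcal{O}^m}\|RX-X'\|$ satisfies $d\le\rho_{1/2}\le\sqrt2\,d$ [1, 2]. Thus a map is bi-Lipschitz for $d$ if and only if it is so for $\rho_{1/2}$.

An *embedding* is a continuous injection $\Phi:\mathcal{M}\to\mathbb{R}^D$. It is *equivariant* if there is a continuous orthogonal representation $\pi$ of $\mathcal{O}^N$ on $\mathbb{R}^D$ such that
$$\Phi(UGU^T)=\pi(U)\Phi(G).$$
This is the symmetry of the Schoenberg embedding, and it includes the relabelings of the landmarks.

Let $G$ be a random shape with distribution $\mathcal{Q}$. The *extrinsic means* of $\mathcal{Q}$ are the minimizers $Y\in\mathcal{M}$ of $\mathbb{E}\|\Phi(G)-\Phi(Y)\|^2$. Equivalently, $\Phi(Y)$ is a nearest point of $\Phi(\mathcal{M})$ to the barycenter $\mathbb{E}\Phi(G)$ [4].

**Definition 1** *Let $r(\mathcal{Q})$ be the least $j$ with $\mathcal{Q}(\mathcal{M}_j)=1$. An embedding preserves dimension if, for every $\mathcal{Q}$, every extrinsic mean of $\mathcal{Q}$ has rank $r(\mathcal{Q})$.*

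Consider first $\Phi(G)=G$, and put $\mu:=\mathbb{E}G$. By [8, Proposition 2], the first $m$ eigenvalues of a mean are $x_i=(\lambda_i(\mu)-\theta)_+$, where $\theta$ is chosen so that they sum to one. Since $\mu\succeq0$ and $\operatorname{tr}\mu=1$, we have $\theta\le0$ and
$$x_i=\lambda_i(\mu)+\frac1m\sum_{l>m}\lambda_l(\mu),\qquad i=1,\dots,m. \tag{1}$$
This is the formula of [3]. The mean has rank $\min\{m,\operatorname{rank}\mu\}$. Hence two shapes of rank $j<m$ with different ranges already have a mean of rank greater than $j$.

For $m\ge3$, no smooth immersion of the Gram matrices can repair this, however many coordinates it has.

**Proposition 1** *Let $2\le j<m$, and let $A\in\mathcal{M}$ have rank $j-1$. Suppose that an embedding satisfies*
$$\Phi(G)=\Phi(A)+L(G-A)+o(\|G-A\|)\quad\text{as } G\to A,$$
*where $L$ is linear and injective on the traceless symmetric matrices. Then there are pairs of shapes of rank $j$, arbitrarily close to $A$, all of whose extrinsic means have rank greater than $j$.*

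**Proof.** Choose orthonormal $u_1,u_2\in\ker A$, and let $G_i=(1-t)A+tu_iu_i^T$ with $t\downarrow0$. The matrix $B=(G_1+G_2)/2$ belongs to $\mathcal{M}$, and $\lambda_{j+1}(B)=t/2$. The point $\Phi(B)$ is within $o(t)$ of the barycenter, so every mean $Y$ satisfies $\|\Phi(Y)-\Phi(B)\|=o(t)$.

By compactness and injectivity, $Y\to A$. The expansion then gives $\|Y-A\|=O(t)$, and consequently $\|Y-B\|=o(t)$. Thus $\lambda_{j+1}(Y)>0$ for small $t$. $\square$

**Example 1.** The Ziezold mean also fails to preserve dimension. Let $u_1,u_2,u_3\in\mathbb{R}^N$ be unit vectors at angles $2\pi/3$ in a plane with orthogonal projector $P$. We have $d^2(u_iu_i^T,Y)=2-2(u_i^TYu_i)^{1/2}$ and
$$\frac13\sum_{i=1}^3(u_i^TYu_i)^{1/2}\le\langle P/2,Y\rangle^{1/2}\le 2^{-1/2}.$$
Equality holds throughout only for $Y=P/2$. These three collinear shapes therefore have a unique Ziezold mean, and it is planar. The same phenomenon underlies [13]. It shows that the upper bound on dimension in Theorem 2.1 of the preprint version of [11] needs a further hypothesis.

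## 3 The lower bound

In this section $k\ge m+2$, so every $G\in\mathcal{M}$ has a nonzero kernel. We need only a weak consequence of the bi-Lipschitz property.

Let $G$ have rank $j+1\ge2$. Let $v$ be a unit eigenvector for its least positive eigenvalue $\lambda$, and let $w\in\ker G$ be a unit vector. Turning the thinnest axis of $G$ through a right angle gives
$$G':=G+\lambda(ww^T-vv^T).$$
We call $\Phi$ *balanced* if there is $\beta>0$ such that, for all these choices,
$$\|\Phi(G)-\Phi(G')\|\ge\beta\operatorname{dist}\big(\Phi(G),\Phi(\mathcal{M}_j)\big). \tag{2}$$

An embedding that is bi-Lipschitz for $\rho_\alpha$ is balanced. Indeed, $\rho_\alpha(G,G')=\sqrt2\lambda^\alpha$. Removing the eigenvalue $\lambda$ and adding it to the largest one gives a point of $\mathcal{M}_j$ at distance at most $\sqrt2\lambda^\alpha$ from $G$.

**Theorem 1** *Let $m\ge2$ and $k\ge m+2$. If $\Phi:\mathcal{M}\to\mathbb{R}^D$ is an equivariant balanced embedding that preserves dimension, then $D\ge mp-1$.*

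The proof shows that each successive rank requires $p$ new coordinates. It uses only finitely supported distributions.

Fix an equivariant $\Phi$ that preserves dimension. The average of $\Phi$ over the orbit $\mathcal{M}_1$ is fixed by $\pi$, and we translate it to the origin. Define
$$K_j:=\operatorname{conv}\Phi(\mathcal{M}_j),\qquad L_j:=\operatorname{span}\Phi(\mathcal{M}_j),\qquad W_j:=L_{j+1}\cap L_j^\perp,$$
with $L_0=\{0\}$. These subspaces are invariant under $\pi$. Since $0\in K_j$, the affine hull of $K_j$ is $L_j$. Below, nearest points are taken in $\Phi(\mathcal{M})$, and the rank of $\Phi(G)$ means the rank of $G$.

**Lemma 1** *Let $1\le j<m$ and $\nu\in\operatorname{ri}K_j$.*

*(i) The nearest points to any point of $K_j$ have rank at most $j$. Those to $\nu$ have rank $j$.*

*(ii) There is a nonzero $x\in W_j$, fixed by $\pi$, such that the nearest points to $\nu+\varepsilon x$ have rank $j+1$ for all small $\varepsilon>0$.*

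**Proof.** Each point of $K_j$ is the barycenter of a distribution on $\mathcal{M}_j$, which proves the first assertion.

Let $\zeta$ be a convex combination of points of rank exactly $l\in\{j,j+1\}$. Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in L_j$ and $\zeta_1\in W_j$. For small $\varepsilon>0$, the point $\nu'=(\nu-\varepsilon\zeta_0)/(1-\varepsilon)$ lies in $K_j$. Hence
$$\nu+\varepsilon\zeta_1=(1-\varepsilon)\nu'+\varepsilon\zeta$$
is the barycenter of a distribution with $r(\mathcal{Q})=l$.

For $l=j$ we have $\zeta_1=0$, which completes (i). For $l=j+1$, take $\zeta$ to be the average over an orbit of rank $j+1$, and put $x=\zeta_1$. This vector is fixed by $\pi$, and it is nonzero by (i). $\square$

For a $j$-dimensional subspace $V\subset\mathbb{R}^N$, let $R_V$ act as $I$ on $V$ and as $-I$ on $V^\perp$. Let $\delta(V,V')$ be the geodesic distance on the Grassmannian, normalized as $\sqrt2$ times the norm of the vector of principal angles. Rotation through these angles gives a skew-symmetric $A$ such that
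$$e^AV=V',\qquad R_VAR_V=-A,\qquad \|A\|=\delta(V,V'). \tag{3}$$
Although $\Phi$ need not be differentiable, the representation $\pi$ is smooth. This yields two estimates.

**Lemma 2** *Let $G_0$ have rank $j$ and range $V_0$. There is a constant $C$ with the following properties.*

*(i) If $V$ is a leading $j$-space of $G\in\mathcal{M}$, then $\delta(V,V_0)\le C\|\Phi(G)-\Phi(G_0)\|$.*

*(ii) Let $S\in\mathcal{O}^N$ fix a $j$-dimensional subspace $V$ pointwise. Let $\xi$ be a unit vector with $\pi(R_V)\xi=\xi$ and $\pi(S)\xi=-\xi$. If $V'$ is a leading $j$-space of $Z\in\mathcal{M}_j$, then $|\langle\xi,\Phi(Z)\rangle|\le C\delta(V,V')^2$.*

**Proof.** (i) Put $z_0=\Phi(G_0)$. If the assertion fails, there are $G_n$ and $V_n$ with
$$\delta_n:=\delta(V_n,V_0)>n\|\Phi(G_n)-z_0\|.$$
Since $\delta$ is bounded, $G_n\to G_0$. The gap $\lambda_j(G_0)>\lambda_{j+1}(G_0)$ then gives $\delta_n\to0$.

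Choose $A_n$ as in (3), carrying $V_0$ to $V_n$, so that $R_{V_n}R_{V_0}=e^{2A_n}$. The map $\pi(R_{V_0})$ fixes $z_0$, and $\pi(R_{V_n})$ fixes $\Phi(G_n)$. Therefore
$$\|\pi(e^{2A_n})z_0-z_0\|=\|\pi(R_{V_n})z_0-z_0\|\le2\|\Phi(G_n)-z_0\|=o(\delta_n).$$
A limit point $A$ of $A_n/\delta_n$ thus satisfies $\|A\|=1$ and $d\pi(A)z_0=0$. By injectivity of $\Phi$, every $e^{tA}$ commutes with $G_0$, so $A$ commutes with $R_{V_0}$. It also anticommutes with $R_{V_0}$ by (3). Hence $A=0$, a contradiction.

(ii) With $A$ as in (3), write $Z=e^AZ_1e^{-A}$, where the range of $Z_1$ lies in $V$. Both $\pi(S)$ and $\pi(R_V)$ fix $\Phi(Z_1)$. Set
$$f(t)=\langle\xi,\pi(e^{tA})\Phi(Z_1)\rangle.$$
Applying $\pi(S)$ gives $f(0)=0$, and applying $\pi(R_V)$ gives $f(t)=f(-t)$. Since $\Phi$ is bounded, $|f''|\le C\|A\|^2$. Taylor's formula at $t=1$ proves the assertion. $\square$

The next lemma is the main step. It says that the new coordinates at a given rank cannot all be functions of the eigenvalues.

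**Lemma 3** *If $\Phi$ is balanced and $1\le j<m$, then $\pi$ acts nontrivially on $W_j$.*

**Proof.** Suppose that the action is trivial. Choose $\nu_1\in\operatorname{ri}K_j$ and a nearest point $z_0=\Phi(G_0)$ to it. By Lemma 1, $G_0$ has rank $j$. The midpoint $\nu=(z_0+\nu_1)/2$ lies in $\operatorname{ri}K_j$, and every $z\in\Phi(\mathcal{M})$ satisfies
$$\begin{aligned}\|z-\nu\|^2-\|z_0-\nu\|^2&=\tfrac12\|z-z_0\|^2+\tfrac12\big(\|z-\nu_1\|^2-\|z_0-\nu_1\|^2\big)\\&\ge\tfrac12\|z-z_0\|^2.\end{aligned} \tag{4}$$

Take $x$ from Lemma 1(ii), rescaled to unit length. For small $\varepsilon>0$, let $y=\Phi(Y)$ be a nearest point to $\nu+\varepsilon x$. Then $Y$ has rank $j+1$, so
$$a:=\operatorname{dist}(y,\Phi(\mathcal{M}_j))>0.$$
Since $x\perp L_j$, we have $\langle x,y\rangle\le a$. Comparing $y$ with $z_0$ and then using (4), we obtain
$$\|y-\nu\|^2-\|z_0-\nu\|^2\le2\varepsilon a,\qquad \|y-z_0\|^2\le4\varepsilon a. \tag{5}$$

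Choose $v$, $w$ and $Y'$ for $Y$ as in (2). Let $S$ be the reflection that exchanges $v$ and $w$, so that $Y'=SYS$. The subspace $V=\operatorname{range}(Y)\cap v^\perp$ is a leading $j$-space of both $Y$ and $Y'$, and $S$ fixes it pointwise. Put
$$b:=\|y-\Phi(Y')\|>0,\qquad \xi:=\big(y-\Phi(Y')\big)/b.$$
Then $\pi(S)\xi=-\xi$, $\pi(R_V)\xi=\xi$ and $\langle\xi,y\rangle=b/2$. Because $\pi(S)$ fixes $W_j$ pointwise, we also have $\xi\in L_j$.

By both parts of Lemma 2 and the triangle inequality for $\delta$, there is $C_1>0$, independent of $\varepsilon$, such that
$$\langle\xi,z\rangle\le C_1\big(\|y-z_0\|^2+\|z-z_0\|^2\big)\quad\text{for all } z\in\Phi(\mathcal{M}_j). \tag{6}$$

Fix $0<\eta\le1/(4C_1)$ so that $K_j$ contains the closed ball of radius $\eta$ about $\nu$ in $L_j$. Then $\nu+\eta\xi\in K_j$, so it has a nearest point $z\in\Phi(\mathcal{M}_j)$. Expanding $\|z-\nu-\eta\xi\|^2\le\|y-\nu-\eta\xi\|^2$ and using (4)–(6), we find
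$$\begin{aligned}\eta b&\le\|y-\nu\|^2-\|z-\nu\|^2+2\eta\langle\xi,z\rangle\\&\le2\varepsilon a-\tfrac12\|z-z_0\|^2+\tfrac12\big(4\varepsilon a+\|z-z_0\|^2\big)=4\varepsilon a.\end{aligned}$$
On the other hand, (2) gives $b\ge\beta a$. Hence $\eta\beta\le4\varepsilon$ for all small $\varepsilon>0$, which is impossible. $\square$

It remains to count dimensions. Let $T\subset\mathcal{O}^N$ be the group of diagonal sign matrices. The following fact can be read from the classification of representations of $\mathcal{O}^N$; we include a short proof.

**Lemma 4** *Let $N\ge3$, and let $W$ be an orthogonal representation of $\mathcal{O}^N$ with no nonzero fixed vector. If $T$ fixes a nonzero vector of $W$, then $\dim W\ge p-1$.*

**Proof.** Suppose first that $N\ge5$. For $I\subset\{1,\dots,N\}$, let $E_I\subset W$ be the subspace on which each $\operatorname{diag}(t)\in T$ acts by $\prod_{i\in I}t_i$. Then $W=\bigoplus_IE_I$, and permutation matrices show that $\dim E_I$ depends only on $|I|$.

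The skew-symmetric operator $A_{ab}=d\pi(e_ae_b^T-e_be_a^T)$ maps $E_I$ into $E_{I\triangle\{a,b\}}$. If $A_{12}$ vanished on $E_\emptyset$, all the $A_{ab}$ would, and $\mathcal{O}^N$ would fix $E_\emptyset\ne\{0\}$. So $A_{12}E_\emptyset\ne\{0\}$, and by skew-symmetry $A_{12}E_{12}\neq\{0\}$.

If $\dim E_{12}\ge2$, then $\dim W\ge N(N-1)\ge p$. If $E_{1234}\ne\{0\}$, then $\dim W\ge\binom N2+\binom N4\ge p$.

In the remaining case, $A_{12}E_{12}$ and $A_{34}E_{34}$ are lines in $E_\emptyset$. They are orthogonal, because
$$A_{34}A_{12}E_{12}=A_{12}A_{34}E_{12}\subset A_{12}E_{1234}=\{0\}.$$
The even permutation $(13)(24)$ exchanges these lines, so it acts nontrivially on $E_\emptyset$. For $N\ge5$, every representation of the symmetric group of dimension less than $N-1$ is a sum of trivial and sign representations [10, Exercise 4.14]. Hence $\dim E_\emptyset\ge N-1$ and $\dim W\ge N-1+\binom N2=p-1$.

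For $N=3,4$, pass to an irreducible summand with a nonzero $T$-fixed vector. On it, $-I\in T$ acts trivially. Its restriction to the rotations is therefore a representation of $SO(3)$ or of $SO(4)/\{\pm I\}\cong SO(3)\times SO(3)$, where reflections exchange the two factors. The irreducible representations of $SO(3)$ have dimensions $1,3,5,\dots$. Thus a nontrivial summand of dimension less than 5, respectively 9, could only be the determinant or $\bigwedge^2\mathbb{R}^N$. Neither has a nonzero $T$-fixed vector. $\square$

**Proof of Theorem 1.** For $0\le j<m$, let $W_j'$ be the orthogonal complement in $W_j$ of the vectors fixed by $\pi$. It is nonzero: for $j=0$ because $\Phi$ is injective on the orbit $\mathcal{M}_1$, and for $j\ge1$ by Lemma 3.

Some $\Phi(G)$ has a nonzero projection onto $W_j'$. By equivariance we may take $G$ diagonal, and then $T$ fixes this projection. Lemma 4 gives $\dim W_j'\ge p-1$. For $j\ge1$, Lemma 1(ii) supplies a fixed vector as well, so $\dim W_j\ge p$. The $W_j$ are mutually orthogonal, and therefore
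$$D\ge(p-1)+(m-1)p=mp-1. \qquad\square$$

## 4 An embedding that attains the bound

Fix $\alpha\in\{1/2,1\}$. For $G\in\mathcal{M}$, put $\gamma_i=\lambda_i(G)^\alpha$ for $i\le m$, and $\gamma_{m+1}=0$. Let $P_1,\dots,P_m$ be the projectors onto a flag of leading spaces of $G$, of dimensions $1,\dots,m$. Then
$$G^\alpha=\sum_{i=1}^m(\gamma_i-\gamma_{i+1})P_i.$$
This is the known description of a positive semidefinite matrix as a weighted flag (see, e.g., [7]). We place its terms in separate copies of $\mathcal{S}^N$. Define
$$B_1:=(\gamma_1-\gamma_2)(P_1-I/N),\qquad B_i:=(\gamma_i-\gamma_{i+1})P_i\quad(2\le i\le m).$$
Let $B=(B_1,\dots,B_m)$ and $\widehat B=B/\|B\|$, and set
$$\Psi_\alpha(G):=\big(\widehat B_1,\,2\widehat B_2,\dots,2\widehat B_m\big).$$
The first block is traceless, so $\Psi_\alpha$ takes values in a space of dimension $mp-1$.

**Theorem 2** *The map $\Psi_\alpha$ is an equivariant embedding that is bi-Lipschitz for $\rho_\alpha$ and preserves dimension.*

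**Proof.** With $\Gamma=G^\alpha$, we have
$$(\gamma_i-\gamma_{i+1})P_i=(\Gamma-\gamma_{i+1}I)_+-(\Gamma-\gamma_iI)_+ .$$
Thus $\Gamma\mapsto B$ is well defined, equivariant, Lipschitz and positively homogeneous on the cone of positive semidefinite matrices of rank at most $m$. It has the Lipschitz inverse
$$\Gamma=\sum_{i=1}^mB_i+\frac{\|B_1\|}{\sqrt{N(N-1)}}\,I .$$
The norm $\|B\|$ is bounded away from zero on $\mathcal{M}$, so $\widehat B$ is Lipschitz in $G^\alpha$. Conversely, $G^\alpha$ is recovered by applying the inverse to $\widehat B$ and dividing by the trace (if $\alpha=1$) or the norm (if $\alpha=1/2$). This divisor is also bounded away from zero. Hence $\Psi_\alpha$ is bi-Lipschitz.

Let $r=r(\mathcal{Q})$ and $\mu_i=\mathbb{E}\widehat B_i(G)$. For a candidate mean $Y$, choose a flag and write $\widehat B_i(Y)=\tau_iF_i$, where
$$F_1=\frac{P_1-I/N}{\|P_1-I/N\|},\qquad F_i=\frac{P_i}{\sqrt i}\quad(i\ge2).$$
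Every flag, together with every nonnegative unit vector $\tau$, arises from some $Y$. The rank of $Y$ is the largest $i$ with $\tau_i>0$. Expanding the squared distance to the barycenter shows that the means are the maximizers of
$$h=3\tau_1^2+\sum_{i=1}^mg_i\tau_i,\qquad g_1=2\langle F_1,\mu_1\rangle,\quad g_i=8\langle F_i,\mu_i\rangle\ge0\quad(i\ge2).$$
The maximum is at least 3. To see this, take $\tau=(1,0,\dots,0)$ and let $P_1$ project onto a leading eigenvector of the traceless matrix $\mu_1$.

Let $Y$ be a mean, and fix any of its flags. The KKT conditions in $\tau$ give a multiplier $\vartheta$ such that $\partial h/\partial\tau_i\le\vartheta\tau_i$, with equality when $\tau_i>0$. Multiplying by $\tau_i$ and summing gives $\vartheta=h+3\tau_1^2\ge3$. Since $g_i\ge0$ for $i\ge2$, we conclude that
$$\tau_i=g_i/\vartheta\qquad(2\le i\le m). \tag{7}$$

For $i>r$ we have $\mu_i=0$, so $\operatorname{rank}Y\le r$. Suppose that $\operatorname{rank}Y<r$. Then $r\ge2$, and $\mu_r$ is nonzero and positive semidefinite. We can choose the flag of $Y$ so that the range of $P_r$ contains a leading eigenvector of $\mu_r$. For this flag $g_r>0$, and (7) gives $\tau_r>0$, a contradiction. $\square$

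Combining Theorems 1 and 2 gives the exact answer.

**Corollary 1** *Let $m\ge2$ and $k\ge m+2$, and equip the reflection shape space with either the Procrustes or the Schoenberg distance. The least $D$ for which there is an equivariant bi-Lipschitz embedding into $\mathbb{R}^D$ that preserves dimension is*
$$D=\frac{mk(k-1)}2-1 .$$

## 5 A computable mean that preserves dimension

The mean for $\Psi_\alpha$ requires an optimization over flags, and we claim no efficient algorithm for it. Theorem 1 shows that a smaller equivariant embedding must give up (2). We now construct one, for any $2\le m<k$.

Let $s(G)=(\sqrt{\lambda_1(G)},\dots,\sqrt{\lambda_m(G)})$ be the vector of singular values of the preshape. For $c>0$, define
$$\Phi_c(G):=\big(G,\;c\,s(G)\big).$$
This embedding is equivariant and lies in an affine space of dimension $p-1+m$. Turning the thinnest axis moves a point by $\sqrt2\lambda$, whereas lowering its rank moves it by at least $c\sqrt\lambda$. Separate treatment of eigenvalues and eigenvectors is familiar in other matrix means; see, e.g., [12].

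Given $\mathcal{Q}$, put
$$\mu=\mathbb{E}G,\qquad \lambda_i=\lambda_i(\mu),\qquad \sigma=\mathbb{E}s(G),\qquad q_i=c^2\sigma_i/2 .$$
For $\theta\in\mathbb{R}$ and $i\le m$, let $t_i(\theta)$ be the largest real root of
$$t^3-(\lambda_i-\theta)t-q_i=0. \tag{8}$$

**Theorem 3** *There is a unique $\theta$ with $\sum_{i=1}^mt_i(\theta)^2=1$. The extrinsic means of $\mathcal{Q}$ under $\Phi_c$ are exactly the matrices*
$$Y=\sum_{i=1}^mt_i(\theta)^2\,u_iu_i^T, \tag{9}$$
*where $u_1,\dots,u_N$ is an orthonormal basis with $\mu u_i=\lambda_iu_i$. Moreover, $\Phi_c$ preserves dimension if and only if $c\ge\sqrt2$.*

**Proof.** Since $\|s(Y)\|=1$, the means minimize $\|Y-\mu\|^2-4\langle q,s(Y)\rangle$. As in [8], we reduce this to a problem about eigenvalues. We have $\|Y-\mu\|\ge\|\lambda(Y)-\lambda(\mu)\|$, with equality exactly when $Y$ and $\mu$ have a simultaneous ordered eigenvalue decomposition [15]. It remains to minimize
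$$f(x)=\sum_{i=1}^m\big[(x_i-\lambda_i)^2-4q_i\sqrt{x_i}\big]$$
over the nonincreasing vectors of the unit simplex.

If $q_i>0$, then $t_i(\theta)$ is the unique positive solution of $t^2-q_i/t=\lambda_i-\theta$. If $q_i=0$, then $t_i(\theta)^2=(\lambda_i-\theta)_+$. In both cases, $t_i(\theta)^2$ is the unique minimizer on $[0,\infty)$ of the strictly convex function
$$(x-\lambda_i)^2-4q_i\sqrt x+2\theta x .$$
As $\theta$ runs through $\mathbb{R}$, the root $t_i(\theta)$ decreases continuously from $\infty$ to $0$, strictly while it is positive. So the required $\theta$ exists and is unique, and $x_i=t_i(\theta)^2$ is the unique minimizer of $f$ on the simplex. The root is nondecreasing in both $\lambda_i$ and $q_i$, so $x$ is nonincreasing. This proves (9).

Let $r=r(\mathcal{Q})$. We have $q_i>0$ exactly when $i\le r$. Hence the mean has rank at least $r$, and its rank exceeds $r$ exactly when $r<m$ and $\theta<\lambda_{r+1}$. Suppose this happens with $c\ge\sqrt2$. Then (8) gives $t_i^3>q_i\ge\sigma_i$ for $i\le r$. As $0\le\sigma_i\le1$,
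$$1\ge\sum_{i\le r}t_i^2>\sum_{i\le r}\sigma_i^{2/3}\ge\sum_{i\le r}\sigma_i=\mathbb{E}\sum_{i\le m}s_i(G)\ge1,$$
a contradiction.

Finally, let $c<\sqrt2$, and give equal mass to $e_1e_1^T$ and $e_2e_2^T$. A mean of rank one would have $t_1=1$. Then (8) gives $\theta=(c^2-1)/2<1/2=\lambda_2$, so $t_2>0$. This contradiction completes the proof. $\square$

The eigenvalues with index $i>r$ are thus given by the threshold $(\lambda_i-\theta)_+$ of [8]. The extra coordinates raise $\theta$ far enough to remove them.

Sorted singular values have a drawback. For a noisy symmetric object, such as a cube, $\mu$ may have tied leading eigenvalues while $\sigma$ has no ties, and then (9) is not unique. The following variant leaves the mean of [8] unchanged for data that stay away from the degenerate shapes.

**Proposition 2** *Let $0<\kappa\le1$ and $\varphi(G)=(\min\{s_i(G),\kappa\})_{i=2}^m$. The embedding $G\mapsto(G,3\varphi(G)/\kappa)$ preserves dimension. If $\lambda_m(G)\ge m\kappa^2$ almost surely, its extrinsic means are exactly the Schoenberg means.*

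**Proof.** Put $r=r(\mathcal{Q})$ and $\bar\varphi=\mathbb{E}\varphi(G)$. The means minimize
$$\|Y-\mu\|^2+9\kappa^{-2}\|\varphi(Y)-\bar\varphi\|^2, \tag{10}$$
and $\bar\varphi_i>0$ exactly for $2\le i\le r$.

Suppose that $\tau=\sum_{i>r}\lambda_i(Y)>0$. Set these eigenvalues to zero and add $\tau$ to the largest one. This moves $Y$ by at most $\sqrt2\tau$. Positive semidefinite matrices of trace one are within $\sqrt2$ of each other, so the first term of (10) increases by at most $4\tau$. The second term decreases by
$$9\kappa^{-2}\sum_{i>r}\min\{\lambda_i(Y),\kappa^2\}\ge9\tau.$$
Hence $Y$ is not a mean.

If $j=\operatorname{rank}Y<r$, replace $Y$ by $(1-t)Y+tww^T$ for a unit vector $w\in\ker Y$. This changes (10) by $-18\kappa^{-2}\bar\varphi_{j+1}\sqrt t+O(t)$, which is negative for small $t>0$. So every mean has rank $r$.

Under the last hypothesis, all the $\bar\varphi_i$ equal $\kappa$. The sum of the $m-1$ largest eigenvalues is convex, so (1) gives
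$$x_m\ge\frac1m\sum_{i\ge m}\lambda_i(\mu)\ge\frac1m\mathbb{E}\lambda_m(G)\ge\kappa^2 .$$
The second term of (10) therefore vanishes at every minimizer of the first, and the two sets of means coincide. $\square$

## 6 The asymptotic analysis of the computable mean

We return to $\Phi_{\sqrt2}$, for which $q=\sigma$. Since dimension is preserved, the sample mean eventually lies on the same smooth stratum as the population mean, even when that stratum is singular in $\mathcal{M}$.

Let $\mu_n$ and $\sigma_n$ be the averages of $G$ and $s(G)$ over $n$ independent observations from $\mathcal{Q}$. Let $(H,h)$ be the centered Gaussian limit of $\sqrt n(\mu_n-\mu,\sigma_n-\sigma)$. We write matrices in the eigenbasis $u_1,\dots,u_N$ of $\mu$. With $r=r(\mathcal{Q})$ and $t_i=t_i(\theta)$, put $x_i=t_i^2$ for $i\le r$ and $x_i=0$ otherwise. For $i\le r$, define
$$\omega_i=\Big(1+\frac{\sigma_i}{2t_i^3}\Big)^{-1},\qquad \zeta_i=H_{ii}+\frac{h_i}{t_i},\qquad \bar\zeta=\frac{\sum_{i\le r}\omega_i\zeta_i}{\sum_{i\le r}\omega_i}.$$

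**Theorem 4** *Suppose that the $r$ largest eigenvalues of $\mu$ are simple. Then the mean $Y$ under $\Phi_{\sqrt2}$ is unique. Almost surely, the sample mean $Y_n$ is unique and has rank $r$ for all large $n$. Moreover, $\sqrt n(Y_n-Y)$ converges in distribution to the centered Gaussian matrix $Z$ given by*
$$Z_{il}=\begin{cases}\omega_i(\zeta_i-\bar\zeta)&\text{if } i=l\le r,\\[2pt] \dfrac{x_i-x_l}{\lambda_i-\lambda_l}\,H_{il}&\text{if } i\ne l\text{ and }\min\{i,l\}\le r,\\[6pt] 0&\text{otherwise.}\end{cases}$$

**Proof.** Almost surely, for all large $n$, the largest rank in the sample is $r$ and the $r$ largest eigenvalues of $\mu_n$ are simple. Theorem 3 then gives the assertions about rank and uniqueness. It also shows that the positive eigenvalues of $Y$ are the unique solution of
$$x_i-\lambda_i+\theta-\sigma_ix_i^{-1/2}=0\quad(i\le r),\qquad \sum_{i\le r}x_i=1,$$
and likewise for $Y_n$ with $(\mu_n,\sigma_n)$. Linearization gives
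$$dx_i=\omega_i\big(d\lambda_i+d\sigma_i/t_i-d\theta\big),\qquad \sum_{i\le r}dx_i=0 .$$
This system is uniquely solvable because every $\omega_i$ is positive. By the implicit function theorem, $x$ depends smoothly on $(\lambda_i,\sigma_i)_{i\le r}$.

Simple eigenvalues and their eigenvectors are locally smooth in $\mu$. Their derivatives in the direction $H$ are
$$d\lambda_i=H_{ii},\qquad du_i=\sum_{l\ne i}\frac{H_{li}}{\lambda_i-\lambda_l}u_l .$$
Hence $\sum_{i\le r}x_iu_iu_i^T$ is a smooth function of $(\mu,\sigma_1,\dots,\sigma_r)$ near the population values, and its derivative sends $(H,h)$ to $Z$. The delta method completes the proof. $\square$
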